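\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the accuracy bounds for Prony's method with closely spaced exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Katz, Diab and Batenkov proved that Prony's method (PM) recovers the nodes and the amplitudes of an exponential sum at the min-max rates when the nodes form clusters and the bandwidth is fixed. We give a short elementary proof of both bounds. It tests the orthogonality relation that defines the Prony polynomial against one polynomial per node and one per amplitude, and needs no expansion in the noise level and no combinatorics of clusters. The argument applies to arbitrary distinct nodes and yields explicit constants. Stability of PM in finite-precision arithmetic follows in a few lines.
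\end{abstract}

\keywords{Prony's method; super-resolution; exponential analysis; orthogonal polynomials}

\maketitle

\section{Introduction}

Suppose that the nodes $x_j$ and the amplitudes $\alpha_j$ of an exponential sum
\begin{equation}\label{eq:moments}
m_k=\sum_{j=1}^n\alpha_jx_j^k
\end{equation}
are to be determined from values of $m_0,\dots,m_{2n-1}$ known up to an error $\epsilon$. The question is common to spectral estimation, Pad\'e approximation and quadrature. When $|x_j|=1$, the $m_k$ are Fourier coefficients of a sparse measure, and recovering nodes whose separation $\delta$ is far below the inverse bandwidth is the problem of super-resolution (SR).

Prony's method (PM) \cite{prony} solves a Hankel system for a polynomial, takes its roots as the nodes, and solves a Vandermonde system for the amplitudes. Each step is ill-conditioned as $\delta\to0$. Nevertheless, Katz, Diab and Batenkov \cite[Theorems 2 and 3]{KDB} showed that the method as a whole attains the min-max rates. If the largest cluster has $\ell_*$ nodes and $\epsilon$ is at most a small multiple of $\delta^{2\ell_*-1}$, then a node in a cluster of size $\ell$ is recovered with error $O(\delta^{2-2\ell}\epsilon)$. Its amplitude is recovered with error $O(\delta^{1-2\ell}\epsilon)$, and with error $O(\epsilon)$ when $\ell=1$.

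\subsection{Main contributions}
We prove these results in full using only Lagrange interpolation and Rouch\'e's theorem.

The proof in \cite{KDB} takes three sections and three appendices. It expands a determinant to all orders in $\epsilon$ by compound matrices, factors the minors by Schur polynomials, and compares the orders by counting powers of $\delta$. For the amplitudes, a further divisibility argument and an induction show that large clusters do not spoil the accuracy in small ones. Here all of this is replaced by two exact identities, \eqref{eq:node-id} and \eqref{eq:amp-id}, each involving the amplitude of a single node.

The argument does not refer to clusters. It therefore gives bounds for any distinct nodes, with explicit constants and with no upper bound on the amplitudes (Theorems \ref{thm:nodes} and \ref{thm:amps}). The results of \cite{KDB} follow by substitution (Corollary \ref{cor:KDB}).

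\subsection{Organization of the paper}
Section \ref{sec:setting} recalls the setting and earlier work, and Section \ref{sec:main} states the results. Section \ref{sec:prelim} contains the one lemma we need. Nodes are treated in Section \ref{sec:nodes}, amplitudes in Section \ref{sec:amps}, and rounding errors in Section \ref{sec:fp}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $A\lessapprox B$ if $A\le CB$ with $C$ independent of $\delta$ and $\epsilon$. For a polynomial $g$, let $\|g\|$ be the sum of the moduli of its coefficients. This norm satisfies $\|gh\|\le\|g\|\,\|h\|$.

\section{Super-resolution and Prony's method}\label{sec:setting}

Throughout, $n\ge2$, the nodes are distinct points of the closed unit disc, and the amplitudes are nonzero complex numbers.

\subsection{Optimal super-resolution}
The geometry studied in \cite{KDB}, with nodes on the unit circle, is the following.

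\begin{defn}[Clustered configuration]\label{def:cluster}
Let $0<\delta<1$, $\tau,\eta>1$ and $T>\tau\delta$. The nodes are clustered if $[n]$ is partitioned into sets $\mathcal C_t$ so that $\delta\le|x_i-x_j|\le\tau\delta$ for distinct $i,j$ in the same set, and $T\le|x_i-x_j|\le\eta T$ for $i,j$ in different sets. We put $\ell_t=\operatorname{card}\mathcal C_t$ and $\ell_*=\max_t\ell_t$.
\end{defn}

The local accuracy of solving \eqref{eq:moments} was estimated in \cite{BY}, and the worst-case errors for a single cluster in \cite{AGY}. Batenkov, Goldman and Yomdin \cite{BGY} used a quantitative inverse function theorem to find the min-max rates for one cluster together with isolated nodes. At fixed bandwidth these are the rates quoted in the introduction.

Three other works are close in spirit to our node estimate. Liu and Zhang \cite{LZ} treat a single cluster and any $n$-atomic measure, supported on a given arc, that fits the data. They locate its nodes $\tilde x_i$ through the products $\prod_i|x_j-\tilde x_i|$, which also appear below. Fan and Li \cite{FL} analyze a regularized PM in transportation distance without comparing the coefficients of the exact and perturbed polynomials. Huang and Liu \cite{HL} recently gave a concise proof of the optimal node rate for ESPRIT, including the dependence on the bandwidth, by working in a basis adapted to the true nodes. Their bound concerns the largest node error, so it gives neither the rates for the smaller clusters nor those for the amplitudes. We know of no proof of the full results of \cite{KDB} other than the original one.

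\subsection{Prony's method}
Let $\epsilon>0$, and let the data satisfy
\begin{equation}\label{eq:noise}
|\tilde m_k-m_k|\le\epsilon\quad(0\le k<2n),\qquad
|\breve m_k-m_k|\le\epsilon\quad(0\le k<n).
\end{equation}
Usually $\breve m_k=\tilde m_k$, but as in \cite[Theorem 3]{KDB} the last step may use different data. The perturbations $\epsilon d_k$ and $\epsilon\breve d_k$ of \cite{KDB}, with $d_k,\breve d_k=O(1)$, satisfy \eqref{eq:noise} after $\epsilon$ is multiplied by a constant. PM has three steps.
\begin{enumerate}
\item Find the Prony polynomial $q(z)=z^n+\sum_{i<n}q_iz^i$ from the system
\begin{equation}\label{eq:hankel}
\sum_{i=0}^{n-1}\tilde m_{k+i}\,q_i=-\tilde m_{k+n},\qquad 0\le k<n,
\end{equation}
whose matrix is $\tilde H_n=[\tilde m_{k+i}]_{k,i=0}^{n-1}$.
\item Compute the roots $\tilde x_1,\dots,\tilde x_n$ of $q$.
\item Find $\tilde\alpha_1,\dots,\tilde\alpha_n$ from the Vandermonde system
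\begin{equation}\label{eq:vand}
\sum_{j=1}^n\tilde\alpha_j\tilde x_j^k=\breve m_k,\qquad 0\le k<n.
\end{equation}
\end{enumerate}
The theorems of \cite{KDB} are phrased for the determinant $\bar q(z)$ with first row $(1,z,\dots,z^n)$ and further rows $(\tilde m_k,\dots,\tilde m_{k+n})$, $0\le k<n$. We shall prove that $\tilde H_n$ is invertible. Cramer's rule then gives $\bar q=(-1)^n\det(\tilde H_n)\,q$, so the two polynomials have the same roots.

\section{Main results}\label{sec:main}

For $j\in[n]$ put
\[
\delta_j=\min_{i\ne j}|x_j-x_i|,\qquad
\Delta_j=\prod_{i\ne j}|x_j-x_i|,\qquad
\rho_j=\frac{4^n\epsilon}{|\alpha_j|\,\Delta_j^2}.
\]
Our only hypothesis on the noise level is
\begin{equation}\label{eq:small}
\sum_{j=1}^n\frac{\rho_j}{\delta_j}\le\frac14 .
\end{equation}

\begin{thm}\label{thm:nodes}
Assume \eqref{eq:noise} and \eqref{eq:small}. Then $\tilde H_n$ is invertible, the roots of $q$ are simple, and they can be numbered so that
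\[
|\tilde x_j-x_j|<2\rho_j=\frac{2\cdot4^n\,\epsilon}{|\alpha_j|\,\Delta_j^2},\qquad j\in[n].
\]
\end{thm}

\begin{thm}\label{thm:amps}
With the same assumptions and numbering, \eqref{eq:vand} has a unique solution, and
\[
|\tilde\alpha_j-\alpha_j|\le\frac{36^n\,\epsilon}{\delta_j\,\Delta_j^2},\qquad j\in[n].
\]
\end{thm}

\begin{cor}[{\cite[Theorems 2 and 3]{KDB}}]\label{cor:KDB}
Let the nodes be clustered, let $|\alpha_j|\ge\mathfrak m_\alpha>0$ for all $j$, and assume \eqref{eq:noise}. There is $c>0$ such that, if $\epsilon\le c\,\delta^{2\ell_*-1}$, then for every $t$ and every $j\in\mathcal C_t$,
\[
|\tilde x_j-x_j|\lessapprox\delta^{2-2\ell_t}\epsilon,\qquad
|\tilde\alpha_j-\alpha_j|\lessapprox
\begin{cases}\delta^{1-2\ell_t}\epsilon,&\ell_t>1,\\ \epsilon,&\ell_t=1.\end{cases}
\]
All constants, including $c$, depend only on $n$, $T$ and $\mathfrak m_\alpha$.
\end{cor}

\begin{proof}
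For $j\in\mathcal C_t$ we have $\Delta_j\ge\min(1,T)^{n-1}\delta^{\ell_t-1}$ and $\delta_j\ge\delta$, with $\delta_j\ge T$ if $\ell_t=1$. Hence $\rho_j/\delta_j\lessapprox\delta^{1-2\ell_t}\epsilon\le c$, and \eqref{eq:small} holds when $c$ is small enough. Now insert the same lower bounds in Theorems \ref{thm:nodes} and \ref{thm:amps}.
\end{proof}

\subsection{Proof outline}
The system \eqref{eq:hankel} says that $q$ is orthogonal, with respect to the noisy moments, to all polynomials of lower degree. We test this relation against $P_j(z)=\prod_{i\ne j}(z-x_i)$, which vanishes at every node but one. This bounds the residue of $q(z)/\prod_i(z-x_i)$ at $x_j$, and Rouch\'e's theorem locates the roots. Testing against a difference quotient of $P_j$ then compares $\tilde\alpha_j$ directly with $\alpha_j$.

The individual tools are classical. The orthogonality, and the division by $q$ in Section \ref{sec:amps}, come from the theory of Gaussian quadrature \cite[Sections 2.2 and 3.4]{szego}. The residues are the Weierstrass corrections, long used to enclose roots of polynomials \cite{BS,smith,carstensen}. Comparing two atomic measures through polynomials built on both supports is familiar from the method of moments \cite{WY}. From \cite{KDB} we keep the use of Rouch\'e's theorem around each node, and of the Lagrange polynomials of the perturbed nodes to solve \eqref{eq:vand}.

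\section{Preliminary results}\label{sec:prelim}

In Sections \ref{sec:prelim}--\ref{sec:amps} we assume \eqref{eq:noise} and \eqref{eq:small}. Let $B_j$ be the closed disc with center $x_j$ and radius $2\rho_j$. Since $\delta_j\le2$, condition \eqref{eq:small} gives $\sum_j\rho_j\le\frac12$. In particular $|z|\le2$ on every $B_j$. For $i\ne j$ we have $\delta_i,\delta_j\le|x_i-x_j|$, so \eqref{eq:small} also gives $2\rho_i+2\rho_j\le\frac12|x_i-x_j|$. Thus
\begin{equation}\label{eq:apart}
|z-y|\ge\tfrac12|x_j-x_i|\qquad(z\in B_j,\ y\in B_i,\ i\ne j).
\end{equation}

Define linear functionals on the polynomials of degree less than $2n$ by $\tilde\mu(z^k)=\tilde m_k$ and $E(z^k)=\tilde m_k-m_k$. Then
\begin{equation}\label{eq:split}
\tilde\mu(g)=\sum_{i=1}^n\alpha_ig(x_i)+E(g),\qquad |E(g)|\le\epsilon\|g\|.
\end{equation}
Call a polynomial $g$ of degree at most $n$ \emph{orthogonal} if $\tilde\mu(gu)=0$ for every polynomial $u$ of degree less than $n$. The system \eqref{eq:hankel} reads $\tilde\mu(z^kq)=0$ for $0\le k<n$, so it says exactly that $q$ is orthogonal. Finally, put
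\[
p(z)=\prod_{i=1}^n(z-x_i),\qquad P_j(z)=\frac{p(z)}{z-x_j},
\]
and note that $\|p\|\le2^n$, $\|P_j\|\le2^{n-1}$ and $|P_j(x_j)|=\Delta_j$.

\begin{lem}\label{lem:main}
Let $g$ be orthogonal, and let $a$ be its coefficient of $z^n$, possibly zero. Then
\[
g=ap+\sum_{j=1}^nw_jP_j\qquad\text{with}\quad|w_j|\le|a|\,\rho_j .
\]
\end{lem}

\begin{proof}
Lagrange interpolation of $g-ap$ gives the expansion, with $w_j=g(x_j)/P_j(x_j)$. Since $P_j$ vanishes at all nodes other than $x_j$, the relation $\tilde\mu(gP_j)=0$ and \eqref{eq:split} give
\begin{equation}\label{eq:node-id}
\alpha_jP_j(x_j)^2\,w_j=-E(gP_j).
\end{equation}
Therefore
\[
|w_j|\le\frac{2^{n-1}\epsilon\,\|g\|}{|\alpha_j|\,\Delta_j^2}=2^{-n-1}\rho_j\|g\|.
\]
Inserting this in the expansion, we find
\[
\|g\|\le2^n|a|+\tfrac14\|g\|\sum_j\rho_j\le2^n|a|+\tfrac12\|g\|.
\]
So $\|g\|\le2^{n+1}|a|$, and hence $|w_j|\le|a|\rho_j$.
\end{proof}

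\section{Proof of Theorem \ref{thm:nodes}}\label{sec:nodes}

A vector in the kernel of $\tilde H_n$ is the coefficient vector of an orthogonal polynomial of degree less than $n$. By Lemma \ref{lem:main} with $a=0$, it is zero. So $\tilde H_n$ is invertible and $q$ is well defined.

Now apply the lemma to $g=q$, with $a=1$. On the circle $|z-x_j|=2\rho_j$, by \eqref{eq:apart} and \eqref{eq:small},
\[
\left|\frac{q(z)-p(z)}{p(z)}\right|
=\left|\sum_{i=1}^n\frac{w_i}{z-x_i}\right|
\le\frac12+\sum_{i\ne j}\frac{2\rho_i}{\delta_i}<1 .
\]
The last inequality is strict because the omitted term $\rho_j/\delta_j$ is positive. By Rouch\'e's theorem, $q$ has as many roots inside this circle as $p$, namely one. The $n$ discs are disjoint by \eqref{eq:apart}, so this accounts for all the roots of $q$. \qed

\begin{remark}
For every configuration and every node, the bound is attained up to a factor depending only on $n$. Perturb only $m_{2n-1}$, by $\epsilon$. Then $E(qP_j)=\epsilon$, and \eqref{eq:node-id} gives $|q(x_j)|=\epsilon/(|\alpha_j|\Delta_j)$. Since $|x_j-\tilde x_i|\le\frac32|x_j-x_i|$ for $i\ne j$, it follows that $|\tilde x_j-x_j|\ge(2/3)^{n-1}\epsilon/(|\alpha_j|\Delta_j^2)$.
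\end{remark}

\section{Proof of Theorem \ref{thm:amps}}\label{sec:amps}

The $\tilde x_i$ are distinct, so \eqref{eq:vand} has a unique solution. Fix $j$ and put
\[
Q_j(z)=\frac{q(z)}{z-\tilde x_j},\qquad
h(z)=P_j(z)Q_j(z)=\prod_{i\ne j}(z-x_i)(z-\tilde x_i).
\]
The difference
\[
h(z)-P_j(\tilde x_j)Q_j(z)=q(z)\,\frac{P_j(z)-P_j(\tilde x_j)}{z-\tilde x_j}
\]
is $q$ times a polynomial of degree less than $n$, so $\tilde\mu$ annihilates it. With \eqref{eq:split}, this gives
\[
P_j(\tilde x_j)\,\tilde\mu(Q_j)=\tilde\mu(h)=\alpha_jh(x_j)+E(h).
\]
Let $\breve\mu$ be the linear functional with $\breve\mu(z^k)=\breve m_k$ for $0\le k<n$. By \eqref{eq:vand},
\[
P_j(\tilde x_j)\,\breve\mu(Q_j)=P_j(\tilde x_j)\sum_{i=1}^n\tilde\alpha_iQ_j(\tilde x_i)=\tilde\alpha_jh(\tilde x_j).
\]
Subtracting, we obtain
\begin{equation}\label{eq:amp-id}
\tilde\alpha_jh(\tilde x_j)-\alpha_jh(x_j)=R,\qquad
R:=E(h)+P_j(\tilde x_j)\,(\breve\mu-\tilde\mu)(Q_j).
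\end{equation}

It remains to estimate the terms. As $|x_i|\le1$ and $|\tilde x_i|\le2$, each of $\|P_j\|$, $\|Q_j\|$ and $|P_j(\tilde x_j)|$ is at most $3^{n-1}$. Together with $|\breve m_k-\tilde m_k|\le2\epsilon$, this yields $|R|\le3\cdot9^{n-1}\epsilon$.

The polynomial $h$ has two roots in each $B_i$ with $i\ne j$, while $\tilde x_j\in B_j$. So \eqref{eq:apart} gives $|h(\tilde x_j)|\ge4^{1-n}\Delta_j^2$, and $|\tilde x_j-y|\ge\delta_j/2$ for each of the $2n-2$ roots $y$ of $h$. With $s=4\rho_j/\delta_j\le1$, it follows that
\[
\left|\frac{h(x_j)}{h(\tilde x_j)}-1\right|
=\left|\prod_y\Bigl(1+\frac{x_j-\tilde x_j}{\tilde x_j-y}\Bigr)-1\right|
\le(1+s)^{2n-2}-1\le4^{n-1}s .
\]
Dividing \eqref{eq:amp-id} by $h(\tilde x_j)$ and using $\delta_j\le2$, we conclude that
\[
|\tilde\alpha_j-\alpha_j|
\le4^{n-1}s\,|\alpha_j|+\frac{|R|}{|h(\tilde x_j)|}
\le\frac{16^n\epsilon}{\delta_j\Delta_j^2}+\frac{3\cdot36^{n-1}\epsilon}{\Delta_j^2}
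\le\frac{36^n\epsilon}{\delta_j\Delta_j^2}.
\]
This proves the theorem. \qed

\begin{remark}
The cancellation between clusters established in \cite[Section 6.1]{KDB} corresponds to the absence of the amplitudes $\alpha_i$, $i\ne j$, from \eqref{eq:amp-id}. That identity rests on the orthogonality of $q$, which is generally lost if the roots are moved. This agrees with the loss of accuracy observed in \cite[Section 8]{KDB} when the roots are projected onto the unit circle.
\end{remark}

\section{Stability in finite precision computations}\label{sec:fp}

We finally recover \cite[Theorem 6]{KDB}, without its additional hypothesis on the norm of a pseudoinverse. Let $q^\circ$, $x_j^\circ$ and $\alpha_j^\circ$ be the computed results of the three steps, with $q^\circ$ monic. Suppose that each step has backward error $\lessapprox\epsilon$, in the following sense:
\begin{enumerate}
\item $q^\circ$ solves \eqref{eq:hankel} for some data $\hat m_k$ with $|\hat m_k-\tilde m_k|\lessapprox\epsilon$;
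\item $\|\prod_j(z-x_j^\circ)-q^\circ\|\lessapprox\epsilon$;
\item $\sum_j\alpha_j^\circ(x_j^*)^k=m_k^*$ for $0\le k<n$, where $|x_j^*-x_j^\circ|\lessapprox\epsilon$ and $|m_k^*-\tilde m_k|\lessapprox\epsilon$.
\end{enumerate}

\begin{thm}
In the setting of Corollary \ref{cor:KDB}, assume (1)--(3) and $|\alpha_j|\le\mathfrak M_\alpha$ for all $j$. Then, after renumbering, the corollary holds for $x_j^\circ$ and $\alpha_j^\circ$. Its constants now also depend on $\mathfrak M_\alpha$ and on those in (1)--(3).
\end{thm}

\begin{proof}
For small $c$, Theorem \ref{thm:nodes} applies to the data $\hat m_k$ and shows that $q^\circ$ has bounded roots, hence bounded coefficients. By (2) the $x_j^\circ$ are bounded. By (2) and (3), the polynomial $q^*=\prod_j(z-x_j^*)$ therefore satisfies $\|q^*-q^\circ\|\lessapprox\epsilon$. Let $\hat\mu(z^k)=\hat m_k$. These moments are bounded, so
\[
|\hat\mu(z^kq^*)|=|\hat\mu(z^k(q^*-q^\circ))|\lessapprox\epsilon,\qquad0\le k<n.
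\]
Since $z^kq^*$ is monic of degree $n+k$ with bounded coefficients, we can make these $n$ numbers vanish by changing $\hat m_n,\dots,\hat m_{2n-1}$ in turn, each by $O(\epsilon)$. Thus $q^*$ is the exact Prony polynomial of data within $O(\epsilon)$ of the $m_k$. Corollary \ref{cor:KDB}, applied to these data and to $\breve m_k=m_k^*$, bounds $|x_j^*-x_j|$ and $|\alpha_j^\circ-\alpha_j|$. Finally, $|x_j^\circ-x_j^*|\lessapprox\epsilon\le\delta^{2-2\ell_t}\epsilon$.
\end{proof}

\end{document}
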